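\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newcommand{\mb}{\mathbf}
\DeclareMathOperator{\diag}{diag}

\title{A short derivation of fast algorithms for the\\ discrete fractional Hadamard transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cariow and Majorkowska-Mech showed that, with constants prepared in advance, the discrete fractional Hadamard transform of a real vector of length $N=2^n$ can be computed with $N(3n+2)$ real multiplications and $3Nn(n+1)/2$ real additions. We prove this by one induction directly from the definition, and the number of additions falls to $3Nn$. A factorization of a $2\times2$ matrix then gives, under the same assumptions, $3N$ multiplications with $O(N\log N)$ additions. Hence the figure of $N\log_2N$ multiplications announced in their abstract is attainable for all $N\ge8$. For $N=2,4$ and a generic fractional parameter, no linear algorithm attains it.
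\end{abstract}

\section{Introduction}

The discrete fractional Hadamard transform (DFRHT) is a one-parameter family of unitary transforms that joins the identity to the Hadamard transform. Pei and Yeh \cite{py} defined it, building on the eigenvectors found in \cite{yh}, and a version with many parameters has been applied to image encryption \cite{tao}. For a real vector of length $N=2^n$, direct evaluation takes $2N^2$ real multiplications. Cariow and Majorkowska-Mech lowered this number to $2\cdot3^n$ in \cite{cm0}. The main result of their next paper \cite{cm} is an algorithm with
\begin{equation}\label{eq:target}
N(3n+2)\ \text{real multiplications},\qquad \tfrac32Nn(n+1)\ \text{real additions}.
\end{equation}
Their proof permutes the eigenvector matrix, expands it in powers of $\sqrt2-1$, and factors the stacked coefficients into rectangular matrices. The abstract of \cite{cm} gives the smaller figure of $N\log_2N$ multiplications, but the body obtains that figure only for one product with the eigenvector matrix.

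The shortest route to (\ref{eq:target}) that we know from standard results is to identify the permuted and normalized eigenvector matrix with a Kronecker power (compare \cite{ts}) and to apply the algorithm of Yates and Good \cite{ya,go}. In Section~\ref{sec:rec} we reach the same butterfly algorithm without those steps. The proof is one block identity and one recurrence. It uses no eigenvector matrix, permutation, norm formula, orthogonality or Kronecker product.

The rest of the paper settles the figure $N\log_2N$ for the whole transform and is not needed for (\ref{eq:target}). The factorization in Section~\ref{sec:lin} is a Kronecker analogue of Kocik's description of the eigenvectors of Krawtchouk matrices \cite[Sect.~7.3]{ko}. Collecting the multiplications into diagonal factors is Winograd's nesting idea \cite{wi78}. As we recall, DFRHT algorithms with $O(N)$ multiplications have already been reported in \cite{cmpc,flr}. We could not consult \cite{ts,cmpc,flr}, so we claim no priority for the linear order and make no comparison with their constants or proofs.

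\section{Mathematical background}

Put $b=\sqrt2-1$ and $\mb v_1^{(0)}=[1]$. Each vector $\mb v$ of length $N$ gives two vectors of length $2N$,
\begin{equation}\label{eq:children}
\hat{\mb v}=\begin{bmatrix}\mb v\\ b\mb v\end{bmatrix},\qquad
\tilde{\mb v}=\begin{bmatrix}-b\mb v\\ \mb v\end{bmatrix}.
\end{equation}
The two vectors obtained from $\mb v=\mb v_N^{(k)}$, $0\le k<N$, are numbered by the rule
\begin{equation}\label{eq:order}
\bigl(\mb v_{2N}^{(2k)},\mb v_{2N}^{(2k+1)}\bigr)=
\begin{cases}(\hat{\mb v},\tilde{\mb v})&\text{for even }k,\\
(\tilde{\mb v},\hat{\mb v})&\text{for odd }k.\end{cases}
\end{equation}
These are the sequency ordered eigenvectors of the normalized Hadamard matrix used in \cite{py,cm}. For real $a$, the DFRHT matrix is defined as
\begin{equation}\label{eq:def}
\mb H_N^a=\sum_{k=0}^{N-1}\omega^k\,
\frac{\mb v_N^{(k)}(\mb v_N^{(k)})^T}{\|\mb v_N^{(k)}\|^2},
\qquad \omega=e^{-j\pi a},\quad j^2=-1 .
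\end{equation}

We count operations as in \cite{cm}. The input $\mb x$ is real, and constants depending only on $N$ and $a$ are prepared in advance. An algorithm is a fixed sequence of real additions (including subtractions) and multiplications by real constants. A complex number is stored as two real numbers. Thus a complex constant times a real number costs two multiplications, and a real matrix costs twice as much on a complex vector as on a real one.

\section{Taking advantage of the recursive structure of the eigenvectors}\label{sec:rec}

It is easier to treat all coefficients at once. For $\mb d\in\mathbb C^N$ let
\[
\mb M_N(\mb d)=\sum_{k=0}^{N-1}d_k\,\mb v_N^{(k)}(\mb v_N^{(k)})^T,
\qquad
\mb G_{2N}=\begin{bmatrix}\mb I_N&-b\mb I_N\\ b\mb I_N&\mb I_N\end{bmatrix}.
\]
By (\ref{eq:def}), $\mb H_N^a$ is one of the matrices $\mb M_N(\mb d)$. Formula (\ref{eq:children}) says that
$\hat{\mb v}=\mb G_{2N}\left[\begin{smallmatrix}\mb v\\ \mb 0\end{smallmatrix}\right]$ and
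$\tilde{\mb v}=\mb G_{2N}\left[\begin{smallmatrix}\mb 0\\ \mb v\end{smallmatrix}\right]$.
In the sum $\mb M_{2N}(\mb d)$, let $\mb d'$ list the coefficients of the terms $\hat{\mb v}\hat{\mb v}^T$, and let $\mb d''$ list those of the terms $\tilde{\mb v}\tilde{\mb v}^T$. Substitution gives
\begin{equation}\label{eq:split}
\mb M_{2N}(\mb d)=\mb G_{2N}
\begin{bmatrix}\mb M_N(\mb d')&\mb 0\\ \mb 0&\mb M_N(\mb d'')\end{bmatrix}
\mb G_{2N}^T .
\end{equation}

Apply these factors to a real vector from right to left. The factor $\mb G_{2N}^T$ takes $2N$ multiplications and $2N$ additions, and its output is real. The middle factor is therefore two problems of the same kind of length $N$. The factor $\mb G_{2N}$ acts on a complex vector and takes $4N$ operations of each kind. So both operation counts satisfy
\[
T(2N)=2T(N)+6N,\qquad\text{that is,}\qquad T(N)=N\bigl(3n+T(1)\bigr).
\]
Length one takes two multiplications and no additions. This proves the following.

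\begin{theorem}\label{th:main}
Let $N=2^n$, and let the constants be prepared in advance. For real $\mb x$, any product $\mb M_N(\mb d)\mb x$, and in particular $\mb H_N^a\mb x$, can be computed with $N(3n+2)$ real multiplications and $3Nn$ real additions.
\end{theorem}

Since $n\le n(n+1)/2$, the theorem contains (\ref{eq:target}) for every $n$.

\begin{example}\rm
For $N=4$ we have $d_k=\omega^k/(1+b^2)^2$, $\mb d'=(d_0,d_3)$ and $\mb d''=(d_1,d_2)$. Using (\ref{eq:split}) twice, we get
\[
\mb H_4^a=\mb G_4\,\diag(\mb G_2,\mb G_2)\,\diag(d_0,d_3,d_1,d_2)\,
\diag(\mb G_2^T,\mb G_2^T)\,\mb G_4^T .
\]
This takes $32$ multiplications and $24$ additions, against $32$ and $36$ in (\ref{eq:target}).
\end{example}

\section{A DFRHT algorithm with linearly many multiplications}\label{sec:lin}

From now on $n\ge1$. By (\ref{eq:children}), for any real vectors $\mb v,\mb w$ of length $N$,
\[
\hat{\mb v}^T\tilde{\mb w}=0,\qquad
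\hat{\mb v}^T\hat{\mb w}=\tilde{\mb v}^T\tilde{\mb w}=(1+b^2)\,\mb v^T\mb w .
\]
By induction the $\mb v_N^{(k)}$ form an orthogonal basis, so $\mb H_N^a\mb v_N^{(k)}=\omega^k\mb v_N^{(k)}$. We may rescale these eigenvectors freely, and a suitable scaling isolates $\sqrt2$ in a diagonal factor:
\begin{equation}\label{eq:ldf}
\mb E_2=\begin{bmatrix}1&1\\ b&-1/b\end{bmatrix}
=\underbrace{\begin{bmatrix}1&0\\-1&1\end{bmatrix}}_{\mb L_2}
\underbrace{\begin{bmatrix}1&0\\0&\sqrt2\end{bmatrix}}_{\mb D_2}
\underbrace{\begin{bmatrix}1&1\\1&-1\end{bmatrix}}_{\mb F_2}.
\end{equation}
Here we used $1/b=\sqrt2+1$. Let $\mb E,\mb L,\mb D,\mb F$ be the $n$-th Kronecker powers of these four matrices. Then $\mb E=\mb L\mb D\mb F$ and $\mb F^{-1}=\mb F/N$.

The columns of $\mb E_2$ are proportional to $[1,b]^T$ and $[-b,1]^T$. By (\ref{eq:children}), the $\mb v_N^{(k)}$ are the $n$-fold Kronecker products of these two vectors. So, up to order and nonzero factors, they are the columns of $\mb E$. Hence $\mb H_N^a=\mb E\mb\Delta\mb E^{-1}$ with $\mb\Delta$ diagonal, that is,
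\begin{equation}\label{eq:alg}
\mb H_N^a=\mb L\,\mb D\,\mb F\,(\mb\Delta/N)\,\mb F\,\mb D^{-1}\mb L^{-1}.
\end{equation}
Explicitly, $\mb\Delta=\diag(\omega^{\sigma_N(i)})_{0\le i<N}$, where $\sigma_1(0)=0$ and, by (\ref{eq:order}),
\[
\sigma_{2N}(i+\varepsilon N)=2\sigma_N(i)+\bigl((\sigma_N(i)+\varepsilon)\bmod2\bigr),
\qquad \varepsilon\in\{0,1\}.
\]

The $n$-th Kronecker power of a $2\times2$ matrix $\mb A$ is the product of the $n$ matrices $\mb I_{2^l}\otimes\mb A\otimes\mb I_{2^{n-1-l}}$, $0\le l<n$. Each of them applies $\mb A$ to $N/2$ pairs of coordinates. On a real vector, $\mb L$ and $\mb L^{-1}$ therefore take $Nn/2$ additions each, and $\mb F$ takes $Nn$ additions. None of them needs a multiplication.

In (\ref{eq:alg}) the data are real until $\mb\Delta$ is applied. The three factors to its right take $N$ multiplications and $3Nn/2$ additions. The factor $\mb\Delta/N$ takes $2N$ multiplications, and the three factors to its left take $2N$ multiplications and $3Nn$ additions. In total, (\ref{eq:alg}) takes $5N$ multiplications and $9Nn/2$ additions.

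\begin{example}\rm
For $N=8$ the diagonal factors are
\begin{align*}
\mb D&=\diag(1,\sqrt2,\sqrt2,2,\sqrt2,2,2,2\sqrt2),\\
\mb\Delta&=\diag(1,\omega^7,\omega^3,\omega^4,\omega,\omega^6,\omega^2,\omega^5).
\end{align*}
The counts are $40$ multiplications and $108$ additions, against $88$ and $144$ in (\ref{eq:target}).
\end{example}

\section{Discussion of computational complexity}

Algorithm (\ref{eq:alg}) already stays within $N\log_2N$ multiplications for $N\ge32$. To decide the remaining lengths we sharpen it and then give a lower bound.

Let $w(i)$ be the number of ones in the binary expansion of $i$. Then $\mb D=\diag(2^{w(i)/2})=\mb R(p\mb I+q\mb\Sigma)$, where
\[
\mb R=\diag\bigl(2^{\lfloor w(i)/2\rfloor}\bigr),\quad
\mb\Sigma=\diag\bigl((-1)^{w(i)}\bigr),\quad
p=\tfrac{1+\sqrt2}{2},\quad q=\tfrac{1-\sqrt2}{2}.
\]
Let $\mb J$ be the counter-identity matrix. The identity $\mb\Sigma\mb F=\mb F\mb J$ holds for $N=2$, and hence for its Kronecker powers. Thus $\mb E=\mb L\mb R\mb F(p\mb I+q\mb J)$. Also $(p\mb I+q\mb J)^{-1}=(p\mb I-q\mb J)/\sqrt2$. With $m=\lfloor n/2\rfloor$ we obtain
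\begin{equation}\label{eq:alg3}
\mb H_N^a=\mb L\,\mb R\,\mb F\,\mb W\,\mb F\,(2^m\mb R^{-1})\,\mb L^{-1},
\end{equation}
where
\[
\mb W=\frac{p^2\mb\Delta-q^2\mb J\mb\Delta\mb J+pq\,(\mb J\mb\Delta-\mb\Delta\mb J)}{2^mN\sqrt2}.
\]
The matrix $\mb W$ is a diagonal matrix plus a skew-symmetric counter-diagonal one. So it acts on each pair of coordinates $i$, $N-1-i$ by a block of the form
\[
\begin{bmatrix}r&-t\\ t&s\end{bmatrix}\begin{bmatrix}\xi\\ \eta\end{bmatrix}
=\begin{bmatrix}(r+t)\xi-t(\xi+\eta)\\ (s-t)\eta+t(\xi+\eta)\end{bmatrix}.
\]
Here $r,s,t$ are complex constants and $\xi,\eta$ are real. Each of the $N/2$ blocks takes six real multiplications and five real additions.

We apply $2^m\mb R^{-1}$ and $\mb R$ by repeated doubling, at one addition per doubling. The first acts on real data and the second on complex data, so coordinate $i$ costs $m+\lfloor w(i)/2\rfloor$ additions in all. The mean of $w(i)$ is $n/2$, and $w(i)$ is odd for half of the indices. The doublings therefore number $Nm+N(n-1)/4\le N(3n-1)/4$. Adding $9Nn/2$ for the factors $\mb L^{\pm1},\mb F$ and $5N/2$ for $\mb W$ gives the following.

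\begin{theorem}\label{th:lin}
Let $N=2^n\ge2$, and let the constants be prepared in advance. For real $\mb x$, the product $\mb H_N^a\mb x$ can be computed with $3N$ real multiplications and at most $3N(7n+3)/4$ real additions. For $N\ge8$ these numbers are at most $N\log_2N$ and $3Nn(n+1)/2$, respectively.
\end{theorem}

The last comparison holds because $2n(n+1)-(7n+3)=(2n+1)(n-3)$.

For the lower bound we use a rank argument of the kind found in \cite{wi80}. Suppose that $\omega$ is transcendental, which excludes only countably many $a$. Put $\theta=\pi a$ and $K=\mathbb Q(\sqrt2)$. The numbers
\begin{equation}\label{eq:list}
1,\quad\cos k\theta,\quad\sin k\theta\qquad(1\le k<N)
\end{equation}
are linearly independent over $K$, since a relation would be an algebraic equation for $\omega$. Write (\ref{eq:def}) as $\sum_k\omega^k\mb\Pi_k$. The projections $\mb\Pi_k$ are symmetric, have entries in $K$, and sum to $\mb I$. No nonzero multiple of $\mb v_N^{(k)}$ lies in $\mathbb Q^N$, because the second half of this vector is $b$ or $-1/b$ times the first.

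Suppose that an algorithm uses at most $2N$ multiplications. Identify each value it computes, a linear form in $\mb x$, with its coefficient vector. Every value lies in the rational span of $\mathbb Q^N$ and the products. The first product is a real multiple of some $\mb u\in\mathbb Q^N$; take $\mb u=\mb 0$ if there is no product. Modulo $\mathbb Q^N$ and that product, the $2N$ real outputs lie in a rational space of dimension less than $2N$, so they are dependent. Hence there are $\mb f,\mb g\in\mathbb Q^N$, not both zero, with
\[
\sum_{k=0}^{N-1}\bigl(\cos k\theta\;\mb\Pi_k\mb f-\sin k\theta\;\mb\Pi_k\mb g\bigr)
=\gamma\mb u+\mb u',\qquad \gamma\in\mathbb R,\quad \mb u'\in\mathbb Q^N .
\]
Fix $k\ge1$. Choose a $K$-linear map $\ell:\mathbb R\to K$ that equals $1$ at $\cos k\theta$ and $0$ at the other numbers in (\ref{eq:list}). Applying $\ell$ to each coordinate gives $\mb\Pi_k\mb f=\ell(\gamma)\mb u$. If this vector were nonzero, $\mb u$ would be a nonzero multiple of $\mb v_N^{(k)}$ in $\mathbb Q^N$. So $\mb\Pi_k\mb f=\mb 0$, and the same argument with $\sin k\theta$ gives $\mb\Pi_k\mb g=\mb 0$. Thus $\mb f$ and $\mb g$ are multiples of $\mb v_N^{(0)}$ lying in $\mathbb Q^N$. Both are then zero, a contradiction.

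\begin{theorem}\label{th:low}
Let $N=2^n\ge2$, and let $e^{-j\pi a}$ be transcendental. Any algorithm that computes $\mb H_N^a\mb x$ for all real $\mb x$ by additions, subtractions and multiplications by real constants uses at least $2N+1$ multiplications. For $N=2$ and $N=4$ this exceeds $N\log_2N$.
\end{theorem}

Tables~\ref{tab:m} and~\ref{tab:a} compare the upper bounds. The column for \cite{cm} is computed from (\ref{eq:target}). The additions printed in Table~2 of \cite{cm} for $32\le N\le256$ are smaller, being the values of (\ref{eq:target}) at length $N/2$. Theorem~\ref{th:main} meets those values as well.

\begin{table}[ht]
\centering
\caption{Real multiplications for a real input}\label{tab:m}
\begin{tabular}{rrrrrr}
\hline
$N$&direct&method \cite{cm}&method (\ref{eq:split})&method (\ref{eq:alg})&method (\ref{eq:alg3})\\
\hline
2&8&10&10&10&6\\
4&32&32&32&20&12\\
8&128&88&88&40&24\\
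64&8192&1280&1280&320&192\\
1024&2097152&32768&32768&5120&3072\\
\hline
\end{tabular}
\end{table}

\begin{table}[ht]
\centering
\caption{Real additions for a real input}\label{tab:a}
\begin{tabular}{rrrrrr}
\hline
$N$&direct&method \cite{cm}&method (\ref{eq:split})&method (\ref{eq:alg})&method (\ref{eq:alg3})\\
\hline
2&4&6&6&9&15\\
4&24&36&24&36&51\\
8&112&144&72&108&144\\
64&8064&4032&1152&1728&2160\\
1024&2095104&168960&30720&46080&56064\\
\hline
\end{tabular}
\end{table}

\section{Summary}

The operation counts of \cite{cm} follow from the single identity (\ref{eq:split}), which also lowers the number of additions to $3N\log_2N$. The factorization (\ref{eq:ldf}) reduces the number of multiplications to $3N$. For real inputs and prepared constants, $N\log_2N$ multiplications therefore suffice for every parameter $a$ exactly when $N\ge8$. All counts refer to exact arithmetic, and we have not studied rounding errors.

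\end{document}
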